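# Near-Global Solutions to Energy Management Problems with Switched Subsystems via Trajectory Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Global optimality in Complete Vehicle Energy Management (CVEM) is usually certified through an exact convex relaxation. On/off devices, start-up costs and dwell times destroy exactness, and the classical bound on the resulting gap charges an entire trajectory to each coupling constraint. We show that two short transitions suffice. If any two trajectories of a nonconvex subsystem can be joined within $L$ steps, then under $D$ additive coupling constraints every relaxed solution is matched by an admissible schedule, up to the effect of $2(D+1)L$ single steps of single subsystems. This holds for every horizon and every number of subsystems. For Lipschitz coupling costs it bounds the duality gap, sharply up to a constant factor. For static converters with arbitrary compact maps and linear buffers, no joining assumption is needed. There, some schedule uses no more fuel than the relaxation, while its accumulated input errors and root-mean-square power imbalance are at most a constant times the range of one converter. Both results are existence theorems. We also give polynomial-time algorithms that bound the imbalance at every step, with a logarithmic loss in the first setting, and with constant bounds in the second when the maps are finite and the buffered ones are time invariant.

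## I. INTRODUCTION

CVEM coordinates the powertrain and all auxiliaries of a vehicle in order to minimize energy consumption. The vehicle is modeled as a network of $M$ subsystems joined at $J$ nodes and operated over $K$ time steps. Since dynamic programming scales poorly with the number of subsystems, the problem is solved by decomposition [1], [2]. Price-based decomposition effectively solves a convex relaxation, so the central question is how far that relaxation lies from the global optimum.

Padilla, Belgioioso and Donkers [1] address this question for converters with convex quadratic losses, and state that the relaxation is exact. Further exactness results appear in [3] for vehicle networks and in [4] for network flows with convex losses. However, engines, compressors and cooling units are switched, pay for every start, and have measured maps that need not be convex. The relaxation is then inexact, and the size of the gap is what matters.

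The standard estimates follow from the Shapley–Folkman lemma [5]–[7]. With $D$ coupling constraints, they bound the gap by about $D$ times the nonconvexity of one subsystem. This nonconvexity is measured over the whole horizon and can be proportional to $K$. For the $D=JK$ power balances, the bound has order $JK^2$ and is informative only when $M\gg JK$. The related feasibility guarantee of [8] reserves a margin of order $JK$ device ratings at every step. Randomized rounding, see, e.g., [9], leaves an imbalance per step that grows with the square root of the number of rounded subsystems. Sum-up rounding [10] has an error independent of $K$. When it is applied to each subsystem separately, however, their power errors add up, and it may switch at every step.

In this paper, we remove this growth by exploiting the time structure of the subsystems.

1. If nonconvex subsystems can pass from one trajectory to another in $L$ steps, the horizon $K$ in the classical bound can be replaced by $2L$ (Theorem 1). For power balances with a Lipschitz imbalance cost, the gap per step is $O(JL)$, independently of $M$ and $K$. This order is optimal (Theorem 5). When a fixed number of terminal buffer constraints is priced instead, even the total error is independent of $K$.
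2. For static converters with arbitrary compact maps, a relaxed solution can be rounded without extra fuel. The accumulated buffer input errors and the root-mean-square imbalance are bounded independently of $M$, $K$ and $J$ (Theorem 2).
3. Given an explicit relaxed solution, bounds at every individual step can be attained in polynomial time. This costs a factor $\log M$ in the first setting (Theorem 3). In the second setting the bounds remain constant, provided that the maps are finite and the buffered ones are time invariant (Theorem 4).

Our starting point is the Hobby–Rice theorem [11]. Repeatedly halving and keeping the simpler half is an idea of Stromquist and Woodall [12]. Their theorem was used in [13] to patch budgeted matchings one after another, at a cost quadratic in the number of budgets. We need a number of switches linear in $D$, for arbitrarily many mixtures with unrelated weights (Lemma 2), and a halving theorem that also controls a running integral (Lemma 1(ii)). We further use binary rounding [14], pairwise randomized rounding [15] and iterated rounding [16], [17]. A logarithmic loss like ours also occurs in efficient necklace splitting [18].

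*Nomenclature:* We write $\mathcal K=\{0,\dots,K-1\}$, and $\operatorname{conv}$ for the convex hull. Hats mark relaxed quantities. The range of a signal over a set is its maximum minus its minimum. Step functions are right-continuous with finitely many jumps, and a sign function is a step function with values $\pm1$.

## II. CVEM AS A NONCONVEX OPTIMAL CONTROL PROBLEM

This section introduces the network model and extends it to subsystems with memory. We then bound the gap of the convex relaxation, first for subsystems with short memory and afterwards for static converters with buffers of any size.

### A. Power Network Model

We use the model of [1], with each quadratic converter law replaced by an arbitrary nonempty compact set $G_{m,k}\subset\mathbb R^2$:

$$\min\ \sum_{m=1}^M\sum_{k\in\mathcal K}a_my_{m,k}+b_mu_{m,k}\tag{1a}$$

subject to

$$(u_{m,k},y_{m,k})\in G_{m,k},\tag{1b}$$

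$$x_{m,k+1}=A_mx_{m,k}+B_mu_{m,k},\qquad \underline x_m\le x_{m,k}\le\overline x_m,\tag{1c}$$

with given initial states, and subject to the power balances. The residual

$$r_{j,k}=w_{j,k}+\sum_{m}\big(c_{j,m}y_{m,k}+d_{j,m}u_{m,k}\big)\tag{1d}$$

must vanish at conserving nodes and be nonpositive at dissipating nodes. Constraint (1c) is present only for buffered subsystems.

*Assumption 1:* Each output $y_{m,k}$ enters at most one node, with coefficient $1$. Each input $u_{m,k}$ either feeds a buffer and enters no node, or enters at most one other node, with coefficient $\pm1$. $\square$

The network need not be a tree.

### B. Optimal Control Problem with Memory

Start-up costs and dwell times link consecutive steps. To include them, we describe subsystem $m$ by a nonempty compact set $\mathcal T_m$ of admissible trajectories $\xi_m=\{(f_{m,k},g_{m,k})\}_{k\in\mathcal K}$. Here $f_{m,k}\in\mathbb R$ is the fuel used at step $k$, and $g_{m,k}\in\mathbb R^D$ is the contribution of that step to $D$ coupling constraints. A *schedule* consists of one admissible trajectory per subsystem. The problem is

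$$p^{\rm NC}=\min_{\xi_m\in\mathcal T_m}F+\psi(R),\qquad F=\sum_{m,k}f_{m,k},\quad R=\sum_{m,k}g_{m,k},\tag{2}$$

where $\psi$ is closed and convex, and may be an indicator function. Replacing each $\mathcal T_m$ by $\operatorname{conv}\mathcal T_m$ gives the relaxation, with value $p^{\rm CR}\le p^{\rm NC}$. For finite $\psi$, Fenchel duality shows that $p^{\rm CR}$ is exactly the bound obtained by dual decomposition.

Two choices of coupling are of interest.

- *Node pricing.* The power balances are the coupling constraints, so $D=JK$. The vector $g_{m,k}$ is supported on the $J$ coordinates that belong to step $k$, and the loads are absorbed in $\psi$.
- *Buffer pricing.* The whole vehicle is one subsystem, and its admissible trajectories satisfy the power balances exactly. The coupling constraints are $D$ scalar state constraints, such as charge-sustaining terminal conditions. They are additive over time because the dynamics are linear.

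*Assumption 2:* There is an integer $L\ge1$ such that every nonconvex $\mathcal T_m$ is *$L$-reconnectable*. This means that for all $\xi,\xi'\in\mathcal T_m$ and $s\in\mathcal K$, some trajectory in $\mathcal T_m$ equals $\xi$ at all steps $k<s$ and equals $\xi'$ at all steps $k\ge s+L$. $\square$

For example, consider an engine that may run at any step, with a start-up cost and minimum on and off times of $T$ steps. It is $3T$-reconnectable. It can complete any pending minimum off time, run for at least $T$ steps, and adopt the mode of $\xi'$ during the last $T$ steps.

Fix a norm on $\mathbb R^D$. Let $\varphi$ and $\gamma$ be such that any two trajectories of the same nonconvex subsystem satisfy

$$|f_{m,k}-f'_{m,k}|\le\varphi,\qquad\|g_{m,k}-g'_{m,k}\|\le\gamma\qquad\text{for all }k.\tag{3}$$

These constants refer to one subsystem during one step.

### C. Near-Global Solutions for Subsystems with Memory

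The Borsuk–Ulam theorem states that every continuous odd map from the $n$-sphere to $\mathbb R^n$ has a zero. Part (i) of the following lemma is the Hobby–Rice theorem [11], with its usual proof. Part (ii) will be needed in Section II-D.

*Lemma 1:* Let $v:[0,T)\to\mathbb R^N$ and $a:[0,T)\to\mathbb R$ be step functions, and let $\omega=\max_{s\le t}|\int_s^ta|$.

(i) Some sign function $\chi$ with at most $N$ jumps satisfies $\int_0^T\chi v=0$.

(ii) Some sign function $\chi$ with at most $2N+1$ jumps satisfies $\int_0^T\chi v=0$ and $|\int_0^t\chi a|\le\omega$ for all $t$.

*Proof:* Consider the sphere of vectors $z\in\mathbb R^{n+1}$ with $\sum_i|z_i|=T$. Divide $[0,T)$ into consecutive intervals $I_i$ of lengths $|z_i|$, and put $\chi=\operatorname{sgn}z_i$ on $I_i$. The integrals $\int_{I_i}\chi v$ and $\int_{I_i}\chi a$ are odd functions of $z$. They are also continuous, since they tend to zero with $z_i$.

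For (i), take $n=N$ and apply the Borsuk–Ulam theorem to $\int_0^T\chi v$.

For (ii), take $n=2N+1$ and add the $N+1$ equations

$$\int_{I_{2i-1}\cup I_{2i}}\chi a=0,\qquad i=1,\dots,N+1.$$

There are $n$ equations in total, so they have a common solution. The primitive of $\chi a$ then vanishes at one end of every $I_i$. Since $\chi$ is constant on $I_i$, the primitive is at most $\omega$ in absolute value there. $\blacksquare$

Suppose now that each subsystem $m$ has a list of step functions $v_{m,i}:[0,K)\to\mathbb R^N$. A *strand* of $m$ is an index-valued step function $\sigma$ on $[0,K)$. Its *switches* are its jumps, and its *integral* is $\int_0^Kv_{m,\sigma(t)}(t)\,dt$.

*Lemma 2:* Let every list have $2^l$ entries, with repetitions allowed. One can choose one strand per subsystem, with at most $2N$ switches altogether, such that the integrals of these strands sum to $2^{-l}\sum_{m,i}\int_0^Kv_{m,i}$.

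*Proof:* Start with the family of all constant strands, which has no switches. We repeatedly halve both the number of strands of each subsystem and the total integral, while keeping the total number $S$ of switches at most $2N$.

Pair the strands within each subsystem. For every pair $(\sigma,\sigma')$, form the function $v_{m,\sigma(t)}(t)-v_{m,\sigma'(t)}(t)$. Concatenate these functions over all pairs of all subsystems, and apply Lemma 1(i). This gives each pair a sign function, with at most $N$ jumps in total.

The *child* of a pair follows $\sigma$ where the sign is $+1$, and $\sigma'$ elsewhere. Its *mirror* makes the opposite choices. By Lemma 1(i), the children and the mirrors have the same total integral. Each of the two families therefore carries half of the previous total.

At a time where the sign does not jump, a child and its mirror together switch as often as their two parents. At a jump of the sign, they together switch at most twice. The two families thus have at most $S+2N\le4N$ switches between them. Keep one that has at most $2N$. After $l$ rounds, one strand per subsystem remains. $\blacksquare$

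The number of switches depends neither on the number of subsystems nor on the length of the lists. This leads to the main result.

*Theorem 1:* Let Assumption 2 hold. For any points $\hat\xi_m\in\operatorname{conv}\mathcal T_m$, with totals $\hat F$ and $\hat R$, there is a schedule such that

$$|F-\hat F|\le2(D+1)L\varphi,\qquad\|R-\hat R\|\le2(D+1)L\gamma.\tag{4}$$

Consequently, the following hold.

(i) If $\psi$ is $\rho$-Lipschitz, then

$$0\le p^{\rm NC}-p^{\rm CR}\le2(D+1)L(\varphi+\rho\gamma).\tag{5}$$

(ii) If $\psi$ is the indicator function of $\{R\le h\}$ and the maximum norm is used, then

$$p^{\rm NC}\le p^{\rm CR}(\mu)+2(D+1)L\varphi,\qquad\mu=2(D+1)L\gamma.$$

Here $p^{\rm CR}(\mu)$ is the value of the relaxation after lowering every entry of $h$ by $\mu$.

*Proof:* Convex subsystems keep $\hat\xi_m$. For every other subsystem, write $\hat\xi_m$ as a finite convex combination of admissible trajectories.

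Suppose first that all weights are multiples of $2^{-l}$. Then $\hat\xi_m$ is the average of a list of $2^l$ trajectories. Regard each of them as the step function that equals $(f_{m,k},g_{m,k})$ on $[k,k+1)$. Lemma 2 with $N=D+1$ gives strands $\sigma_m$ that reproduce $(\hat F,\hat R)$ exactly and have at most $2(D+1)$ switches altogether.

Let $t_1<t_2<\cdots$ be the switches of $\sigma_m$. Start with trajectory $\sigma_m(0)$. For $i=1,2,\dots$, reconnect the current trajectory to trajectory $\sigma_m(t_i)$ at $s=\lfloor t_i\rfloor$. The result $\xi_m$ is admissible.

Call the pair $(m,k)$ *disturbed* if $\lfloor t_i\rfloor\le k<\lfloor t_i\rfloor+L$ for some $i$. There are at most $2(D+1)L$ disturbed pairs.

- If $(m,k)$ is not disturbed, then $\sigma_m$ is constant on $[k,k+1)$. All earlier transitions have ended, and later ones do not alter step $k$. Hence $\xi_m$ agrees with the strand at this step.
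- If $(m,k)$ is disturbed, the integral of the strand over $[k,k+1)$ is a convex combination of admissible values at step $k$. By (3), its two components differ from those of $\xi_m$ by at most $\varphi$ and $\gamma$.

Summing over all pairs proves (4).

For general weights, use dyadic approximations and a fixed reconnection rule. Only finitely many schedules can arise, so one of them occurs along a subsequence and satisfies (4) in the limit. Finally, (i) and (ii) follow by applying (4) to a minimizer of the relaxation and of the tightened relaxation, respectively. If the latter is infeasible, (ii) is trivial. $\blacksquare$

If the tightened problem has a multiplier vector $\lambda$, convexity gives $p^{\rm CR}(\mu)\le p^{\rm CR}+\mu\|\lambda\|_1$. Thus (5) also holds for hard inequality constraints, with $\rho=\|\lambda\|_1$.

For node pricing, use the $1$-norm and suppose that imbalances are settled at a price of at most $\rho$ per unit. Then (5) gives

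$$\frac{p^{\rm NC}-p^{\rm CR}}{K}\le2(J+1)L(\varphi+\rho\gamma).\tag{6}$$

If the optimal cost is proportional to $MK$ and the constants in (6) stay fixed, the relative gap is $O(1/M)$ uniformly in the horizon.

### D. Static Converters with Bounded Buffers

A switched load that feeds a bounded buffer may need very long to reconnect, or may be unable to do so. We therefore treat problem (1) without Assumption 2.

Let $(\hat u_{m,k},\hat y_{m,k})\in\operatorname{conv}G_{m,k}$ be given, with residuals $\hat r$ and states $\hat x$. Let $\mathcal N$ contain every subsystem for which one of these points lies outside $G_{m,k}$. For $m\in\mathcal N$, let $\delta_m$ bound the range of $u$ over each $G_{m,k}$. Let $\Delta$ bound the corresponding range of every signal that belongs to a subsystem in $\mathcal N$ and enters a node. Converters for which the relaxation is already exact do not contribute to $\Delta$.

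A *rounding* is a choice of points in the sets $G_{m,k}$ that leaves the subsystems outside $\mathcal N$ unchanged. Its accumulated input errors are

$$e_{m,t}=\sum_{k<t}(u_{m,k}-\hat u_{m,k}).$$

*Theorem 2:* Let Assumption 1 hold. For any linear cost, in particular (1a), there is a rounding that does not increase the cost and satisfies

$$|e_{m,t}|\le6\delta_m\quad\text{for all }m\in\mathcal N,\ t\le K,\qquad\Big(\frac1{JK}\sum_{j,k}(r_{j,k}-\hat r_{j,k})^2\Big)^{1/2}\le4\Delta.\tag{7}$$

*Proof:* Only subsystems in $\mathcal N$ are considered below.

*Step 1: Reduction to binary choices.* Keep all inputs fixed. Each output can then move in an interval without leaving $\operatorname{conv}G_{m,k}$. For each $(j,k)$, minimize the cost over the outputs that enter node $j$ at step $k$, keeping their sum fixed. At an optimal vertex, at most one output is interior to its interval. Move that output to its cheaper endpoint, and do the same with all outputs that enter no node. The cost does not increase, and each residual changes by at most $\Delta$.

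Every point now lies on the lower or upper boundary of its hull. Either it is extreme, and hence belongs to $G_{m,k}$, or it is interior to a nonvertical edge whose endpoints belong to $G_{m,k}$. In the second case, call $i=(m,k)$ an *item*. Let $p_i\in(0,1)$ be its position along the edge, measured in the direction of increasing $u$.

It remains to round every $p_i$ to $0$ or $1$. A unit increase of $p_i$ changes $u_{m,k}$ by $\alpha_i\delta_m$, where $0<\alpha_i\le1$. It changes $r$ by a vector $\beta_i\in\mathbb R^{JK}$ that is supported at step $k$ and satisfies $\|\beta_i\|_2^2\le2\Delta^2$.

*Step 2: Signs.* We claim that every set $E$ of items admits signs $s_i=\pm1$ such that, for all $m$ and $t$,

$$\Big|\sum_{i=(m,k)\in E,\ k<t}s_i\alpha_i\Big|\le6,\qquad\Big\|\sum_{i\in E}s_i\beta_i\Big\|_2\le\Delta\sqrt{6JK}.\tag{8}$$

Order $E$ by subsystem and then by time. Choose signs $\epsilon_i$ greedily, so that all partial sums of $\epsilon_i\alpha_i$ lie in $[-1,1]$. Assign consecutive unit intervals to the items, and put $a=\epsilon_i\alpha_i$ and $v=\epsilon_i\beta_i$ on the interval of item $i$. Then $\omega\le2$.

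Apply Lemma 1(ii) with $N=JK$. Let $\theta_i\in[-1,1]$ be $\epsilon_i$ times the mean of $\chi$ over the interval of item $i$. Then $\sum_i\theta_i\beta_i=0$, and at most $2JK+1\le3JK$ of the $\theta_i$ differ from $\pm1$. All partial sums of $\theta_i\alpha_i$ are at most $2$ in absolute value, so those within one subsystem are at most $4$.

We round the remaining $\theta_i$ randomly, independently for different subsystems. Scan the items of a subsystem in time order. Whenever two scanned values lie in $(-1,1)$, move them along the line that preserves their $\alpha$-weighted sum to one of its two intersections with the boundary of $[-1,1]^2$. Choose between these intersections so that the move has mean zero. At the end, round the last fractional value, if any, without bias. The resulting signs satisfy $\mathbb Es_i=\theta_i$.

Just after a prefix has been scanned, its weighted sum is unchanged and at most one of its values can still move. Its sum therefore changes by at most $2$, which proves the first bound in (8).

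Different items of one subsystem have orthogonal vectors $\beta_i$, and different subsystems are independent. Hence

$$\mathbb E\Big\|\sum_is_i\beta_i\Big\|_2^2=\sum_i\operatorname{Var}(s_i)\,\|\beta_i\|_2^2\le6JK\Delta^2,$$

so some outcome satisfies both bounds.

*Step 3: Binary digits.* As in [14], suppose that all $p_i$ are multiples of $2^{-l}$, and let $E$ consist of the items at odd multiples. Add either $2^{-l}s$ or $-2^{-l}s$ to $p$ on $E$, whichever does not increase the cost. All $p_i$ become multiples of $2^{1-l}$ in $[0,1]$. Repeat until they are integers.

Since $\sum_{l\ge1}2^{-l}=1$, the total change in $p$ obeys the bounds in (8). General $p$ follows by approximation, because there are only finitely many outcomes. Together with Step 1, this gives (7), as $1+\sqrt6<4$. $\blacksquare$

Summation by parts in (1c) converts input errors into state errors:

$$\|x_{m,t}-\hat x_{m,t}\|_\infty\le V_m\max_{t'}|e_{m,t'}|,\qquad V_m=\|B_m\|_\infty+\sum_{i\ge0}\|(A_m^{i+1}-A_m^i)B_m\|_\infty.\tag{9}$$

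The constant $V_m$ is finite for asymptotically stable buffers and for integrators. For a scalar buffer with $0\le A_m\le1$, it is at most $2|B_m|$. Tightening the state bounds of the relaxation by $6V_m\delta_m$ therefore makes the rounding satisfy (1c) exactly.

Suppose also that imbalances are absorbed at a separable convex cost with second derivatives at most $q$, such as the loss of a quadratic balancing converter. Applying Theorem 2 to the cost linearized at the relaxed solution shows that the total cost rises by at most $8q\Delta^2$ per node and step. Thus almost linear converters, which cause the ill-conditioning discussed in [1], make this gap small for any number of switched auxiliaries.

Networks with both kinds of subsystem can be handled by applying Theorems 1 and 2 to the two groups separately and adding the errors.

## III. POLYNOMIAL-TIME ROUNDING ALGORITHMS

The previous proofs rely on the Borsuk–Ulam theorem, and they control the power balances only on average over time. This section gives algorithms that control every step. Both start from a given relaxed solution with rational data.

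### A. Subsystems with Memory

We consider node pricing. Each nonconvex $\hat\xi_m$ is given as an explicit convex combination of admissible trajectories, and convex subsystems are left unchanged. A *block* is an interval of steps of one subsystem, together with convex weights on its trajectories. A block is *decided* once a single weight is positive, and its weights are frozen from then on. Both parts of a cut block inherit its weights.

---

**ALGORITHM 1:** Staggered Splicing

*Initialization:* Give subsystem $m$ the weights of $\hat\xi_m$, and cut its horizon before every step $s\equiv m\pmod M$. Set $\ell=M$.

*Iterate:*

1. Minimize the fuel over the weights of the undecided blocks, subject to $R=\hat R$, and take an optimal vertex. If $\ell<2$, stop iterating.
2. Consider in turn each undecided block longer than $3\ell/4$. Cut it at an integer offset in $[\ell/4,3\ell/4]$ from its start, choosing the position that has been used least often in this round.
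3. Replace $\ell$ by $3\ell/4$.

*Output:* Choose any trajectory for each undecided block. Reconnect the trajectories at all cuts, from left to right.

---

*Theorem 3:* Under Assumption 2 and node pricing, Algorithm 1 returns a schedule using polynomial time and polynomially many reconnections. Let $\Lambda=L(1+42J\ln M)+J$, and let $R_k=\sum_mg_{m,k}$. Then

$$F\le\hat F+K\Lambda\varphi,\qquad\|R_k-\hat R_k\|\le\Lambda\gamma\quad\text{for every }k.\tag{10}$$

*Proof:* Cutting changes neither the fuel nor $R$. Hence every linear program is feasible, and its value is at most $\hat F$. Undecided blocks have length at most $\ell$ at the start of each round.

At a vertex, a window of $w$ consecutive steps contains at most $Jw$ undecided blocks. Indeed, each undecided block allows a small transfer of weight between two trajectories, in either direction. Transfers within the window affect only $Jw$ equations. With more than $Jw$ blocks, a nontrivial combination of transfers would preserve all equations, which is impossible at a vertex.

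Consider a block that is about to be cut. The blocks that overlap it and were undecided after line 1 lie in a window of at most $3\ell$ steps. Including the block itself, there are at most $3J\ell$ of them. It has at least $\lfloor\ell/2\rfloor\ge\ell/4$ candidate positions, so one of these has been used fewer than $12J$ times in this round. Each position thus receives at most $12J$ cuts per round.

There are at most $\ln M/\ln(4/3)$ cutting rounds, and the initialization uses each position at most once. Each position therefore carries at most $1+42J\ln M$ cuts in total.

At termination, undecided blocks have length one, and there are at most $J$ of them per step. The output stage changes subsystem $m$ at step $k$ only if its block there is undecided, or if it has a cut at a position $s$ with $k-L<s\le k$. This concerns at most $\Lambda$ subsystems, so (3) gives (10).

Finally, the data of every linear program are sums of input data, and therefore have polynomial size. $\blacksquare$

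For dissipating nodes, a reserve of $\Lambda\gamma$ in the relaxation, with $\gamma$ measured in the maximum norm, thus guarantees exact feasibility. This reserve does not depend on $K$, whereas that of [8] grows linearly in $K$.

### B. Time-Invariant Converters

In [1], the converter maps do not depend on time. This property is needed here only for the buffered converters, so engine and motor maps may still vary with speed. We use the notation of Section II-D.

*Theorem 4:* Let Assumption 1 hold, and let $G_{m,k}$ be independent of $k$ for every buffered $m\in\mathcal N$. For any linear cost, there is a rounding that does not increase the cost and satisfies

$$|e_{m,t}|\le2\delta_m\ \text{ for all buffered }m\in\mathcal N\text{ and all }t,\qquad|r_{j,k}-\hat r_{j,k}|\le3\Delta\ \text{ for all }j,k.\tag{11}$$

It can be computed in polynomial time if the maps of the subsystems in $\mathcal N$ are finite lists of rational points.

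*Proof:* Perform Step 1 of the proof of Theorem 2. For a buffered subsystem, the items on a common edge of its hull form a *chain*, ordered by time. The lower edges have disjoint open projections on the $u$-axis, and so do the upper edges. The $u$-lengths of all these edges therefore sum to at most $2\delta_m$.

We now use iterated rounding [16], [17]. Impose $0\le p\le1$, and keep every prefix sum of every chain between the floor and the ceiling of its initial value. In addition, hold every residual at its value after Step 1. Then repeat the following operations:

1. Drop each residual equation that contains at most two free variables.
2. Compute a cost-minimizing vertex.
3. Fix all variables that are integral.

The previous point remains feasible, so the cost never increases.

We claim that each round fixes a variable. Otherwise, all $n\ge1$ free variables are fractional at the vertex. By taking differences, the tight chain constraints amount to integer values for the sums over disjoint groups of free variables. Each nonempty group has at least two members, and each remaining residual equation has at least three. By Assumption 1, every variable occurs in at most two of these equations: a group and a node if its subsystem is buffered, and two nodes otherwise.

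If there are $n_1$ groups and $n_2$ residual equations, then $2n_1+3n_2\le2n$ and $2n_1\le n$. These inequalities imply $n_1+n_2<n$, so the point is not a vertex. This proves the claim.

At the end, each prefix sum of a chain has changed by at most one. Multiplying by the $u$-lengths of the edges and summing gives $|e_{m,t}|\le2\delta_m$. A residual changes only after its equation has been dropped, and then by at most $2\Delta$. Step 1 adds at most $\Delta$.

For finite maps, the procedure consists of planar hull computations and polynomially many linear programs of polynomial size. $\blacksquare$

Suppose that the subsystems in $\mathcal N$ enter only dissipating nodes. If the relaxation respects margins of $3\Delta$ at these nodes and $2V_m\delta_m$ in the buffers, the rounding is exactly feasible for (1). Its cost is at most that of the tightened relaxed solution.

## IV. EXAMPLES

This section applies Theorem 1 to a vehicle and then shows that its order cannot be improved.

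Consider a parallel hybrid with the sampling time of $5$ s used in [1]. Allow arbitrary compact efficiency maps, a start-up cost, and minimum on and off times of $10$ s. Assume that the load can always be served with the engine running, and that the only battery state constraint is $x_K\ge x_0$. Buffer pricing applies with $D=1$ and $L=6$, so at most $24$ steps are disturbed. By (4), the relaxed fuel and final charge are matched up to two minutes' worth of their per-step ranges, however long the trip is. All power balances and dwell times hold exactly.

*Theorem 5:* The following lower bounds hold for $\psi=\|\cdot\|_1$.

(i) For all $D$ and $L$, there is an $L$-reconnectable instance with $\varphi=0$, $\gamma=2$ and gap $DL$.

(ii) For all $J$, $L$ and $K\ge(17L)^4$, there is an $L$-reconnectable node-pricing instance with $\varphi=1$, $\gamma=2$ and gap at least $JKL/8$.

(iii) Without a bound on $L$, for every $K\ge289$ there is a node-pricing instance with $J=1$, $\varphi=0$, $\gamma=2$ and gap at least $K^{3/2}/17$.

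*Proof:* For (i), take one subsystem and divide its horizon into $D$ periods of $L$ steps. Throughout period $i$ it holds a sign of its choice, and adds that sign to coordinate $i$ of $R$ at every step. It can reconnect at the next period boundary. Then $p^{\rm CR}=0$ and $p^{\rm NC}=DL$.

For (ii), it suffices to treat $J=1$ and take disjoint copies. Let $M=K$, and draw independent uniform signs $\zeta_{m,k}$. Subsystem $m$ chooses modes $s_{m,k}\in\{-1,0,1\}$, with at least $L$ zeros between opposite signs. It draws the power $s_{m,k}\zeta_{m,k}$, and uses one unit of fuel in mode $0$ and none otherwise. Inserting $L$ zeros reconnects any two trajectories. Mixing the two constant nonzero modes equally gives $p^{\rm CR}=0$.

Fix an array $s$ with entries $\pm1$. The imbalances $r_k=\sum_ms_{m,k}\zeta_{m,k}$ are independent, and each takes any given value with probability at most $K^{-1/2}$. For $\lambda\ge1$, it follows that $\mathbb E\exp(-|r_k|/\lambda)\le3\lambda/\sqrt K$. Markov's inequality gives

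$$\Pr\Big[\sum_k|r_k|\le\lambda K\Big]\le\Big(\frac{3\mathrm e\lambda}{\sqrt K}\Big)^K.\tag{12}$$

A schedule of total cost at most $KL/8$ has at most $K/8$ sign changes. Replace its zeros by signs without creating further changes. Each replacement adds at most one to the imbalance, so the resulting array has $\sum_k|r_k|\le KL$.

There are at most $2^KK^{K/4}$ arrays with at most $K/8$ sign changes. By (12) with $\lambda=L$, the probability that such a schedule exists is at most $(6\mathrm eL/K^{1/4})^K<1$. This proves (ii).

For (iii), allow only the two constant nonzero modes. There are then $2^K$ schedules, and (12) with $\lambda=\sqrt K/17$ gives a total probability of at most $(6\mathrm e/17)^K<1$. $\blacksquare$

Theorem 1 gives the upper bounds $4(D+1)L$ in case (i) and $6(JK+1)L$ in case (ii). Thus (5) and (6) are sharp up to absolute constants. Case (iii) shows that a restriction such as Assumption 2 is necessary.

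## V. CONCLUSIONS

We have determined the worst-case order of the duality gap for energy management with reconnectable subsystems and Lipschitz coupling costs. Each coupling constraint costs about two transitions, regardless of the horizon and the number of subsystems. For static converters with linear buffers, arbitrary compact maps can be accommodated without extra fuel, with accumulated input errors and a root-mean-square imbalance of the size of a single converter. Two questions remain open: whether the factor $\log M$ in Theorem 3 can be removed, and whether a constant bound at every step, as in Theorem 4, holds for time-varying buffered converters.
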